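# THE EXACT CONSTANT IN ORACLE INEQUALITIES FOR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* In the Gaussian sequence model of a linear inverse problem, consider a family of filters with weights in $[0,1]$ and variances bounded away from zero. We ask for the smallest factor within which some estimator matches the risk of the best filter at every signal. For arbitrary singular values and any $\delta\in(0,1)$, this factor equals an explicit quantity $\kappa$, up to an error $\delta\kappa+C(\delta)\rho^2\log 2N$. Here $\rho^2\le1$ is the largest share of one coordinate in the variance of a filter, and $N$ is the number of closed ordered subfamilies needed to cover a dyadic range of variances. The lower bound holds for all estimators. The upper bound is attained by a one-parameter modification of Mallows' criterion. Thus, when $\rho^2\log 2N\to0$, an asymptotically exact oracle inequality exists if and only if $\kappa\to1$. A power law for the singular values is not necessary. In downward continuation on the two-dimensional sphere, with a wide range of large spectral cut-offs, unbiased risk estimation is exact below a critical ratio of radii, about 1.46, and no estimator is exact above it. We also give an application to sharp adaptation on ellipsoids.

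*Key words and phrases.* Inverse problems, oracle inequalities, unbiased risk estimation, lower bounds, exact constants.

**1. Introduction.** Suppose that an element $f$ of a Hilbert space is observed through a known injective linear operator, in Gaussian white noise of level $\varepsilon$. If the operator has a singular value decomposition with singular values $\sigma_i^{-1}$, the data are equivalent to

$$X_i=\theta_i+\sqrt{w_i}\,\xi_i,\qquad w_i=\varepsilon^2\sigma_i^2,\qquad i=1,2,\dots, \tag{1}$$

where $\theta\in\ell_2$ is the sequence of coefficients of $f$ and the $\xi_i$ are independent standard Gaussian variables. We allow arbitrary positive $w_i$.

A *filter* is a sequence $\lambda$ with values in $[0,1]$. It defines the estimator $\lambda X=(\lambda_iX_i)$, whose risk is

$$R[\lambda,\theta]=\mathbf E_\theta\|\lambda X-\theta\|^2=\sum_i(1-\lambda_i)^2\theta_i^2+V(\lambda),\qquad V(\lambda)=\sum_iw_i\lambda_i^2 .$$

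Spectral cut-off, Tikhonov–Phillips regularization and Pinsker's method each give a family $\Lambda$ of filters. The aim of a data-driven choice of the regularization parameter is an *exact oracle inequality*,

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))\inf_{\lambda\in\Lambda}R[\lambda,\theta]\qquad\text{uniformly in }\theta\in\ell_2, \tag{2}$$

as $\varepsilon\to0$. The family may depend on $\varepsilon$.

Cavalier, Golubev, Picard and Tsybakov (2002), cited below as CGPT, proved (2) for the minimizer of the unbiased risk estimator of Mallows (1973). Their families are finite and need not be ordered. They describe power growth of $\sigma_i$ as a crucial restriction of their results. This leaves three questions. For which problems is (2) possible at all? Can another method succeed where unbiased risk estimation fails? And what replaces the constant 1 when (2) is impossible? All three concern the *oracle constant*

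$$\mathcal C(\Lambda)=\inf_{\hat\theta}\sup_{\theta\in\ell_2}\frac{\mathbf E_\theta\|\hat\theta-\theta\|^2}{\inf_{\lambda\in\Lambda}R[\lambda,\theta]},$$

where the infimum is over all estimators.

In this paper we compute $\mathcal C(\Lambda)$ to first order, under a condition on the complexity of $\Lambda$ that is weaker than the one in CGPT. No growth condition is placed on $\sigma_i$. The value is attained by selecting one filter from $\Lambda$. For closed ordered families, we also obtain $\mathcal C(\Lambda)$ up to absolute constants with no further condition. For spectral cut-off with any nondecreasing $\sigma_i$, we obtain a necessary and sufficient condition for (2).

The closest earlier work is that of Golubev (2004), Cavalier and Golubev (2006) and Golubev (2010). The last paper treats ordered filters and arbitrary spectra. It bounds the risk of a penalized criterion, to first order, by $\inf_\lambda\{R[\lambda,\theta]+(1+\gamma)Q(\lambda)\}$, where $Q$ is a large deviation quantile of the noise in the unbiased risk estimator. Our function $u$ below is a quantile of the same form, and its use for upper bounds is due to those papers. Their bounds are exact when $Q$ is negligible with respect to $V$. For exponential spectra, Golubev (2004) showed that an additional term is unavoidable. What is new here is a lower bound for every spectrum and an upper bound that meets it. For projections these show that $Q$ and $V$ enter through their maximum rather than their sum, so that nothing is lost until $Q$ exceeds $V$.

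Other oracle inequalities for inverse problems are given by Cavalier and Tsybakov (2002), Spokoiny and Willrich (2019) and Li and Werner (2023). For ordered smoothers in the direct model, see Kneip (1994) and Bellec and Yang (2020). A logarithmic price of adaptation in severely ill-posed problems was found by Tsybakov (2000) and made sharp by Cavalier, Golubev, Lepski and Tsybakov (2004). Our lower bound combines the change of measure of Lepski (1990) and Brown and Low (1996) with random signals, as used in minimax detection [see Ingster, Sapatinas and Suslina (2012)].

**2. Main results.** Throughout, $V(\lambda)<\infty$ for all $\lambda\in\Lambda$, and $v=\inf_{\Lambda}V(\lambda)>0$. Thus $v$ is the oracle risk at $\theta=0$. Put

$$L(\lambda)=\log\frac{V(\lambda)}v,\qquad \rho^2(\lambda)=\frac{\sup_iw_i\lambda_i^2}{V(\lambda)},\qquad \rho=\sup_{\lambda\in\Lambda}\rho(\lambda)\le1 .$$

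Define

$$K(\theta)=\sum_ih(\theta_i^2/w_i),\qquad h(x)=\tfrac12\{x-\log(1+x)\}.$$

This is the Kullback–Leibler divergence from pure noise of the law of $X$, when the signal has independent centered Gaussian coordinates with variances $\theta_i^2$. The central quantity of the paper is

$$\kappa=\max\Big\{1,\ \sup_{\lambda\in\Lambda}\ \sup_{\theta:\,K(\theta)\le L(\lambda)}\frac{\|\theta\|^2}{R[\lambda,\theta]}\Big\}. \tag{3}$$

The idea behind (3) is as follows. An estimator that competes with the oracle has risk of order $v$ at zero. Under pure noise it can therefore return a vector of squared norm $V(\lambda)$ only with probability about $e^{-L(\lambda)}$. It must then return almost zero for random signals with $K(\theta)\le L(\lambda)$, and so it loses $\|\theta\|^2$. We show that, to first order, nothing else need be lost.

To compute $\kappa$, put, for a sequence $a$ with values in $[0,1]$ and for $t\ge1$,

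$$u(a,L)=\sup\Big\{\sum_ia_i\theta_i^2:\ K(\theta)\le L\Big\},\qquad a_i^t(\lambda)=\big(1-t(1-\lambda_i)^2\big)_+ .$$

Lemma 1 below reduces $u$ to a one-dimensional minimization. Setting coordinates of $\theta$ to zero does not increase $K$. Hence, for $t\ge1$,

$$\kappa\le t\iff u\big(a^t(\lambda),L(\lambda)\big)\le tV(\lambda)\quad\text{for all }\lambda\in\Lambda. \tag{4}$$

**THEOREM 1.** *For every $\delta\in(0,1)$ there is a constant $C(\delta)$ such that, for all $(w_i)$ and all $\Lambda$,*

$$\mathcal C(\Lambda)\ge\max\{1,\ (1-\delta)\kappa-C(\delta)\rho^2\}.$$

For the upper bound we use the criterion

$$U_t[\lambda,X]=tV(\lambda)-\sum_ia_i^t(\lambda)(X_i^2-w_i). \tag{5}$$

Random series are understood in mean square. For $t=1$, (5) is the unbiased risk estimator. For projections, it is Mallows' criterion with the factor 2 replaced by $1+t$.

**ASSUMPTION 1.** For every $s>0$, the set $\{\lambda\in\Lambda: s\le V(\lambda)\le2s\}$ has at most $N$ elements.

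**THEOREM 2.** *Let Assumption 1 hold and let $0<\delta\le1/2$. There is a constant $C(\delta)$ such that, for every finite*

$$t\ge\max\{(1+2\delta)\kappa,\ C(\delta)\rho^2\log 2N\},$$

*a minimizer $\hat\lambda$ of $U_t$ over $\Lambda$ exists almost surely, and*

$$\mathbf E_\theta\|\hat\lambda X-\theta\|^2\le(1+3\delta)\,t\,\inf_{\lambda\in\Lambda}R[\lambda,\theta]\qquad\text{for all }\theta\in\ell_2 .$$

To include continuous parameters, call a set of filters a *chain* if it is totally ordered coordinatewise and contains the supremum of each of its nonempty subsets.

**ASSUMPTION 2.** For every $s>0$, the set $\{\lambda\in\Lambda: s\le V(\lambda)\le2s\}$ is a union of at most $N$ chains.

Assumption 1 implies Assumption 2. We call $\Lambda$ *closed and ordered* if Assumption 2 holds with $N=1$. This is the case for the usual one-parameter regularization methods.

**COROLLARY 1.** *Under Assumption 2, for every $\delta\in(0,1)$,*

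$$(1-\delta)\kappa-C(\delta)\rho^2\le\mathcal C(\Lambda)\le(1+\delta)\kappa+C(\delta)\rho^2\log 2N .$$

*The upper bound is attained by minimizing some $U_t$ over a subfamily of $\Lambda$. In particular:*

(i) *if $\kappa<\infty$ and $\rho^2\log(2N)/\kappa\to0$, then $\mathcal C(\Lambda)/\kappa\to1$;*

(ii) *for every closed ordered family, $c\kappa\le\mathcal C(\Lambda)\le C\kappa$ with absolute constants $c,C>0$.*

**COROLLARY 2.** *Let Assumption 2 hold with $\rho^2\log 2N\to0$. Then the following are equivalent:*

(i) *some estimator satisfies* (2);

(ii) $\kappa\to1$;

(iii) (2) *holds for the minimizer of $U_t$ over a subfamily of $\Lambda$, for some $t=t(\varepsilon)\to1$.*

We now turn to the unmodified criterion $U_1$. It involves $w_i\lambda_i$ rather than $w_i\lambda_i^2$, so we put

$$\bar\rho^2=\sup_{\lambda\in\Lambda}\max\Big\{\frac{\sup_iw_i\lambda_i}{V(\lambda)},\ \frac{\sum_iw_i^2\lambda_i^2}{V(\lambda)^2}\Big\},\qquad \iota=\sup_{\lambda\in\Lambda}\frac{u(2\lambda-\lambda^2,L(\lambda))}{V(\lambda)} .$$

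For families of projections, $\bar\rho=\rho$, and $\kappa=\max(1,\iota)$ by (4).

**THEOREM 3.** *Let $\Lambda$ be finite and satisfy Assumption 1 with $\bar\rho^2\log 2N\to0$. Let $\lambda^*$ minimize $U_1$ over $\Lambda$.*

(i) *If $\limsup\iota<1$, then $\lambda^*X$ satisfies* (2).

(ii) *If $\liminf\kappa>1$, then there is $c>0$ such that $\mathbf E_0\|\lambda^*X\|^2\ge v\exp(c/\rho^2)$ for all small $\varepsilon$.*

For projections, Theorem 3 describes a sharp threshold at $\iota=1$. Below it, unbiased risk estimation is exact. Above it, no estimator is exact and the risk ratio of unbiased risk estimation tends to infinity, while a suitable $U_t$ attains the optimal ratio $\iota$. We make no claim about $U_1$ at the threshold itself.

**REMARK 1.** The sufficient condition for (2) in CGPT is $\rho^2\log(NS)\to0$, together with their Assumption 2. Their $\rho$ is at least as large as ours, their $N$ is the cardinality of $\Lambda$, and $S$ is the ratio of the largest to the smallest value of $\sup_iw_i\lambda_i^2$. Corollary 2 replaces the condition on $S$ by a necessary and sufficient one. The explosion in Theorem 3(ii) resembles the minimal penalty phenomenon of Birgé and Massart (2007), but here it is caused by the spectrum and not by the number of models.

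**REMARK 2.** The term $\rho^2\log 2N$ cannot be omitted. Let $w_i\equiv1$, and let $\Lambda$ consist of the $N$ projections on the pairs $\{1,i\}$, $2\le i\le N+1$. Then $\kappa=1$. Fano's inequality, applied to signals with one nonzero coordinate, shows that $\mathcal C(\Lambda)$ is at least of order $\log N$.

**3. Examples.** In the first two examples $\Lambda$ consists of nested projections indexed by $n_0\le n\le n_1$, where $n_0<n_1<\infty$. Write $V_n$, $L_n$ and $u_n$ for the corresponding values of $V(\lambda)$, $L(\lambda)$ and $u(\lambda,L(\lambda))$. Let $m_n$ be $V_n$ divided by the largest retained $w_i$. By Lemma 1,

$$2L_n/m_n\le u_n/V_n\le2\sqrt{L_n/m_n}+2L_n/m_n . \tag{6}$$

**EXAMPLE 1** (Spectral cut-off). Let $\sigma_i$ be nondecreasing and $\lambda_i=I(i\le n)$.

**PROPOSITION 1.** *Some estimator satisfies* (2) *if and only if*

$$\max_{n_0\le n\le n_1}w_n/V_n\to0\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\max_{n_0\le n\le n_1}u_n/V_n\le1 .$$

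PROOF. By Corollary 2 it suffices to show that (2) forces $\rho\to0$. Fix $n>n_0$. Take independent $\theta_i\sim\mathcal N(0,Tw_i)$ for $i<n$, $\theta_n\sim\mathcal N(0,16w_n)$ and $\theta_i=0$ for $i>n$. As $T\to\infty$, the Bayes risk tends to $V_{n-1}+16w_n/17$. The mean oracle risk is at most

$$V_{n-1}+w_n\mathbf E\min(16\xi_1^2,1)\le V_{n-1}+7w_n/8 .$$

Hence $\mathcal C(\Lambda)\ge1+w_n/(16V_n)$. Monotonicity gives $w_{n_0}/V_{n_0}\le2w_{n_0+1}/V_{n_0+1}$, so $\mathcal C(\Lambda)\ge1+\rho^2/32$. □

The threshold lies well beyond power growth. Let $\mathrm{Li}_2(y)=\sum_{k\ge1}y^k/k^2$.

**PROPOSITION 2.** *Let $\sigma_i=\exp(\beta i^r)$ with $\beta>0$ and $0<r<1$, and let $n_0\to\infty$ and $n_1/n_0\to\infty$. If $r<1/2$, then $\mathcal C(\Lambda)\to1$. If $r>1/2$, then $\mathcal C(\Lambda)\sim8\beta^2r\,n_1^{2r-1}$. If $r=1/2$, then*

$$\mathcal C(\Lambda)\to\max\Big\{1,\ \inf_{0<y<1}\frac{4\beta^2+\mathrm{Li}_2(y)-y}{y}\Big\}.$$

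Thus, for $r=1/2$, (2) is possible exactly when $4\beta^2\le\max_{0<y<1}\{2y-\mathrm{Li}_2(y)\}$. Numerically, the critical $\beta$ is about $0.362$.

**EXAMPLE 2** (Downward continuation). A function on the unit sphere $S^d\subset\mathbb R^{d+1}$ is to be recovered from its exterior harmonic extension, observed on the sphere of radius $\sqrt q>1$. After rescaling $\varepsilon$, the spherical harmonics of degree $l$ have noise variance $\varepsilon^2q^l$. Their number $\nu_l$ is of order $l^{d-1}$, and equals $2l+1$ for $d=2$. The $n$th projection retains the degrees $l\le n$. Put

$$\iota(q)=\sup\Big\{(1-q^{-1})\sum_{k\ge0}q^{-k}\tau_k:\ \tau_k\ge0,\ \sum_{k\ge0}h(\tau_k)\le\tfrac12\log q\Big\}.$$

**PROPOSITION 3.** *Let $d$ and $q$ be fixed, $n_0\to\infty$ and $n_1/n_0\to\infty$.*

(i) *If $d=1$, then $\mathcal C(\Lambda)\sim(1-q^{-1})\,n_1\log q$.*

(ii) *If $d\ge3$, unbiased risk estimation satisfies* (2).

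(iii) *If $d=2$, then $\mathcal C(\Lambda)\to\max\{1,\iota(q)\}$. There is $q_*\in(1,\infty)$ such that unbiased risk estimation satisfies* (2) *for $q<q_*$. For $q>q_*$ its risk ratio tends to infinity, and no estimator satisfies* (2).

Numerically, $\sqrt{q_*}\approx1.46$. Thus an exponentially ill-posed problem can admit exact parameter selection. Propositions 2 and 3 are proved in the Appendix.

**EXAMPLE 3** (Tikhonov–Phillips filters). Let $\sigma_i\asymp i^\beta$, $\beta\ge0$, and $\lambda_i=\{1+(i/W)^\alpha\}^{-1}$. Let $W$ range over $[W_0,\infty)$ with $W_0\to\infty$, and let $\alpha$ range over a fixed finite subset of $(\beta+1/2,\infty)$. Then $V(\lambda)\asymp\varepsilon^2W^{2\beta+1}$, $\rho^2(\lambda)\asymp1/W$ and $L(\lambda)\le C\log W$. For fixed $t>1$, (8) and (10) below give $u(a^t(\lambda),L(\lambda))/V(\lambda)\to0$ uniformly. Hence $\kappa\to1$, and Corollary 2 gives (2). CGPT need $\alpha>2\beta+1/2$ and a bound on the largest $W$.

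**4. Preliminary lemmas.** From now on $c$ and $C$ denote positive constants that depend only on $\delta$, unless stated otherwise. Write

$$Z(a)=\sum_ia_iw_i(\xi_i^2-1),\qquad\varphi(z)=-\tfrac12\{z+\log(1-z)\},$$

and let $\|aw\|$ and $\|aw\|_\infty$ be the $\ell_2$ and supremum norms of $(a_iw_i)$.

**LEMMA 1.** *Let $0<\|aw\|<\infty$ and $L>0$. Then*

$$u(a,L)=\inf_{0<2s\|aw\|_\infty<1}\frac1s\Big\{L+\sum_i\varphi(2sa_iw_i)\Big\},\qquad \mathbf P\{Z(a)>u(a,L)\}\le e^{-L}, \tag{7}$$

$$2\max\{\|aw\|\sqrt L,\ \|aw\|_\infty L\}\le u(a,L)\le2\|aw\|\sqrt L+2\|aw\|_\infty L, \tag{8}$$

$$\mathbf P\{|Z(a)|>2\|aw\|\sqrt L+2\|aw\|_\infty L\}\le2e^{-L}. \tag{9}$$

*Also, $u(a,xL)\le x\,u(a,L)$ for $x\ge1$.*

The inequalities are trivial if $L=0$ or $a=0$. Inequality (9) is due to Laurent and Massart (2000).

PROOF. We have $\psi(s):=\log\mathbf Ee^{sZ(a)}=\sum_i\varphi(2sa_iw_i)$. For $0\le z<1$,

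$$\varphi(z)=\max_{\tau\ge0}\{z\tau/2-h(\tau)\},$$

and the maximum is attained at $\tau=z/(1-z)$. Hence $s\sum a_iw_i\tau_i\le\psi(s)+\sum h(\tau_i)$ for all $\tau_i\ge0$, with equality for $\tau_i(s)=2sa_iw_i/(1-2sa_iw_i)$. The sum $\sum h(\tau_i(s))$ increases continuously from $0$ to $\infty$, so it equals $L$ for some $s$. Taking $\theta_i^2=w_i\tau_i(s)$ on larger and larger finite sets proves the formula in (7). Markov's inequality gives the tail bound, and the last assertion of the lemma follows from the formula.

The upper bound in (8) follows from $\psi(s)\le s^2\|aw\|^2/(1-2s\|aw\|_\infty)$. The lower bounds follow from $h(\tau)\le\tau^2/4$ and $h(\tau)\le\tau/2$. Finally, $\psi(-s)\le s^2\|aw\|^2$ for $s>0$, which gives the lower tail in (9). □

If $t\ge1+\delta$ with $\delta\le1$, then $a_i^t(\lambda)>0$ implies $\lambda_i\ge\delta/4$. Thus $a^t(\lambda)\le16\lambda^2/\delta^2$. Consequently, for $a=a^t(\lambda)$ and for $a=\lambda^2$,

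$$\|aw\|_\infty\le C\rho^2(\lambda)V(\lambda),\qquad\|aw\|^2\le C\rho^2(\lambda)V(\lambda)^2 . \tag{10}$$

The next lemma is the source of the lower bounds.

**LEMMA 2.** *For $0<\delta\le1/5$ there is $A(\delta)$ with the following property. Let $\theta\in\ell_2\setminus\{0\}$, $L\ge A(\delta)$ and $K(\theta)\le L$. Let $b_i\ge0$ and $Q=\sum b_i\theta_i^2<\infty$. If an estimator satisfies*

$$\mathbf E_0\|\hat\theta\|^2\le e^{-(1-\delta/2)L}\|\theta\|^2,$$

*then there is $\theta'\in\ell_2$ such that*

$$\sum_ib_i\theta_i'^2\le Q,\qquad\|\theta'\|^2\ge(1-2\delta)\|\theta\|^2,\qquad\mathbf P_{\theta'}\{\|\hat\theta\|>\delta\|\theta\|\}\le\delta . \tag{11}$$

*In particular, $\mathbf E_{\theta'}\|\hat\theta-\theta'\|^2\ge(1-5\delta)\|\theta\|^2$.*

PROOF. Put $\gamma=10^{-4}\delta^3$ and $\tau_i=(1-\delta)\theta_i^2/w_i$. By convexity, $\sum h(\tau_i)\le(1-\delta)L$. The set

$$J=\{i:\ \theta_i^2>\gamma\|\theta\|^2\ \text{ or }\ b_i\theta_i^2>\gamma Q\ \text{ or }\ h(\tau_i)>\gamma L\}$$

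has at most $3/\gamma$ elements. Let $\theta_i'=\sqrt{1-\delta}\,\theta_i$ for $i\in J$, and let the other $\theta_i'$ be independent $\mathcal N(0,w_i\tau_i)$ variables. By Chebyshev's inequality, each of the first two relations in (11) fails with probability at most $2\gamma/\delta^2$. So both hold with probability at least $1/2$.

Let $\bar{\mathbf P}$ be the resulting marginal law of $X$. It is a product of Gaussian laws, and it is equivalent to $\mathbf P_0$ because $\sum\tau_i^2<\infty$. Under $\bar{\mathbf P}$, the variable $Y=\log(d\bar{\mathbf P}/d\mathbf P_0)$ satisfies

$$\bar{\mathbf E}Y=\sum_ih(\tau_i)+\frac12\sum_{i\in J}\log(1+\tau_i),\qquad\operatorname{Var}Y=\sum_{i\in J}\tau_i+\frac12\sum_{i\notin J}\tau_i^2 .$$

Since $h(\tau)\ge\tau^2/(4+4\tau)$, we have $\tau\le4h(\tau)+2\sqrt{h(\tau)}$. Hence $\tau\le5h(\tau)+1$ and $\tau^2\le32h(\tau)^2+8h(\tau)$. For $L\ge A(\delta)$ this gives

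$$\bar{\mathbf E}Y\le(1-\delta)L+\frac3{2\gamma}\log(5L+2)\le(1-7\delta/8)L,$$

$$\operatorname{Var}Y\le\frac3\gamma(5L+1)+16\gamma L^2+4L\le17\gamma L^2 .$$

Therefore $\bar{\mathbf P}\{Y>(1-3\delta/4)L\}\le\delta/4$. For $A(\delta)$ large enough,

$$\bar{\mathbf P}\{\|\hat\theta\|>\delta\|\theta\|\}\le\frac\delta4+e^{(1-3\delta/4)L}\,\mathbf P_0\{\|\hat\theta\|>\delta\|\theta\|\}\le\frac\delta4+\frac{e^{-\delta L/4}}{\delta^2}\le\frac\delta2 .$$

Some realization of $\theta'$ thus satisfies all of (11). The risk there is at least $(1-\delta)(\sqrt{1-2\delta}-\delta)^2\|\theta\|^2\ge(1-5\delta)\|\theta\|^2$. □

The upper bounds come from one selection lemma. It allows two criteria per candidate, which is needed only in Section 6. Let $j$ range over a finite or countable set. To each $j$ attach a filter $\lambda^j$ and a *scale* $s_j\ge s_*>0$. For $e=1,2$, attach also a sequence $a^{je}$ with values in $[0,1]$ and a number $p_{je}\ge0$. Put

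$$B_{je}=\sum_i(1-a_i^{je})\theta_i^2,\qquad G_j=\max_e(B_{je}+p_{je}),\qquad\hat G_j=\max_e\Big\{p_{je}-\sum_ia_i^{je}(X_i^2-w_i)\Big\}.$$

**LEMMA 3.** *Let $0<\delta\le1/2$. Assume that, for all $j$:*

(a) $R[\lambda^j,\theta]\le G_j$ *for all* $\theta$;

(b) $p_{j2}\ge(1+\delta)\,u(a^{j2},\log(s_j/s_*))+\delta s_j$;

(c) $\|aw\|_\infty\le\mu s_j$ *and* $\|aw\|^2\le\mu s_j^2$ *for* $a=a^{j1}$, $a^{j2}$ *and* $(\lambda^j)^2$.

*Assume also that each interval $[s,2s]$ contains $s_j$ for at most $M$ indices. There is $c_0(\delta)>0$ such that, if $\mu\log 2M\le c_0(\delta)$, then a minimizer $\hat\jmath$ of $\hat G_j$ exists almost surely, and*

$$\mathbf E_\theta\|\lambda^{\hat\jmath}X-\theta\|^2\le(1+3\delta)\min_jG_j\qquad\text{for all }\theta\in\ell_2 .$$

PROOF. Fix $\theta$. By (b), $G_j\ge\delta s_j$, so every set $\{j:G_j\le G\}$ is finite. Let $F=\min_jG_j$ be attained at the index $o$. Then $s_*\le s_o\le F/\delta$. Put

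$$\Delta_{je}=-Z(a^{je})-2\sum_ia_i^{je}\theta_i\sqrt{w_i}\,\xi_i,\qquad\Delta_j=\hat G_j-G_j+\|\theta\|^2 .$$

Then $\Delta_j$ lies between $\Delta_{j1}$ and $\Delta_{j2}$. For $a,a'\in[0,1]$ we have $(a-a')^2\le a(1-a')+a'(1-a)$. By (c), the linear part of $\Delta_{je}-\Delta_{kf}$ is therefore Gaussian with variance at most

$$4\mu(s_jB_{kf}+s_kB_{je}). \tag{12}$$

Suppose that $G_j,G_k\le G$ and $s_k\le s_j$. Since $s_j\le G/\delta$, (9) and (12) give

$$\mathbf P\{|\Delta_j-\Delta_k|>\delta G/8\}\le C\exp\{-cG/(\mu s_j)\}. \tag{13}$$

*Step 1: the losses.* Let $\ell_j=\|\lambda^jX-\theta\|^2$ and $\ell^*(G)=\max\{\ell_j:G_j\le G\}$. The difference $\ell_j-R[\lambda^j,\theta]$ is $Z((\lambda^j)^2)$ plus a centered Gaussian variable of variance at most $4\mu s_jG_j$. For $G_j\le G$ and $x\ge1/2$, it exceeds $x\delta G$ with probability at most $C\exp\{-cxG/(\mu s_j)\}$. We sum over the dyadic ranges of scales below $G/\delta$. If $c_0(\delta)$ is small, we get

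$$\mathbf P\{\ell^*(G)>(1+x\delta)G\}\le CM\sum_{i\ge0}e^{-cx2^i/\mu}\le e^{-c'x/\mu}.$$

It follows that

$$\mathbf E\,\ell^*((1+\delta)F)\le(1+2\delta)F,\qquad(\mathbf E\,\ell^*(G)^p)^{1/p}\le C_pG\quad(p\ge1), \tag{14}$$

where $C_p$ depends only on $p$ and $\delta$.

*Step 2: candidates with large $G_j$.* For $n,l\ge0$, put $G^{(n)}=2^{n+1}(1+\delta)F$. Let $\mathcal B_{nl}$ be the set of $j$ such that

$$G^{(n)}/2<G_j\le G^{(n)}\qquad\text{and}\qquad2^{l-1}F<s_j\le2^lF,$$

where the lower bound on $s_j$ is dropped for $l=0$. This set is empty unless $2^{n-l}\ge\delta/8$, and we consider only such pairs. Let $A_{nl}$ be the event that $\hat G_j\le\hat G_o$ for some $j\in\mathcal B_{nl}$. For such a $j$,

$$\Delta_o-\Delta_j\ge G_j-F>\delta G^{(n)}/4 .$$

Let $k$ have the smallest scale in $\mathcal B_{nl}\cup\{o\}$. On $A_{nl}$, some $j$ in this set satisfies $|\Delta_j-\Delta_k|>\delta G^{(n)}/8$. All scales in the set are at most $2^lF/\delta$. Summing (13) over dyadic ranges gives

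$$\mathbf P(A_{nl})\le CM\sum_{i\ge0}\exp(-c2^{n-l+i}/\mu)\le\exp(-c'2^{n-l}/\mu). \tag{15}$$

*Step 3: candidates with large scale.* We claim that, for all $j$,

$$\mathbf P\{\hat G_j\le\hat G_o\}\le C(F/s_j)^{1+\delta}. \tag{16}$$

We may assume that $\delta s_j>2F$. Put $u_j=u(a^{j2},\log(s_j/s_*))$ and $y=B_{j2}+\delta s_j/2$. If $\hat G_j\le\hat G_o$, then (b) shows that, for some $f\in\{1,2\}$,

$$\Delta_{of}-\Delta_{j2}\ge B_{j2}+p_{j2}-F\ge(1+\delta)u_j+y .$$

Write the left side as $Z(a^{j2})+W_f$. By Lemma 1,

$$\mathbf P\{Z(a^{j2})>(1+\delta)u_j\}\le(s_*/s_j)^{1+\delta}.$$

By (c) and (12),

$$\mathbf EW_f^2\le2\mu s_o^2+4\mu(s_jF+s_oB_{j2})\le CFy .$$

Since $W_f$ is a Gaussian polynomial of degree two, $\mathbf EW_f^4\le C(Fy)^2$. Hence $\mathbf P\{W_f\ge y\}\le C(F/s_j)^2$, and (16) follows. Consequently,

$$\mathbf P(A_{nl})\le CM2^{-l(1+\delta)}. \tag{17}$$

*Step 4: summation.* Define $\alpha>0$ by $1-2\alpha=(1+\delta/2)/(1+\delta)$. By Hölder's inequality and (14),

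$$\mathbf E\,\ell^*(G^{(n)})I(A_{nl})\le C2^nF\,\mathbf P(A_{nl})^{\alpha}\,\mathbf P(A_{nl})^{1-2\alpha}.$$

Apply (15) to the first probability and (17) to the second. The sum over $n$ and $l$ is at most

$$CMF\sum_{l\ge0}2^{-l\delta/2}\sum_{n:\,2^{n-l}\ge\delta/8}2^{n-l}\exp(-c2^{n-l}/\mu)\le CMFe^{-c'/\mu}\le\delta F,$$

if $c_0(\delta)$ is small. The same bound shows that $\sum\mathbf P(A_{nl})<\infty$. So almost surely only finitely many $j$ satisfy $\hat G_j\le\hat G_o$, and a minimizer exists. Finally,

$$\ell_{\hat\jmath}\le\ell^*((1+\delta)F)+\sum_{n,l}\ell^*(G^{(n)})I(A_{nl}),$$

and (14) completes the proof. □

**5. Proof of the theorems.**

PROOF OF THEOREM 1. First we show that $\mathcal C(\Lambda)\ge1$. Fix $\lambda\in\Lambda$ and $\gamma\in(0,1)$, and put $\lambda'=(1-\gamma)\lambda$. Take independent $\theta_i\sim\mathcal N(0,w_i\lambda_i'/(1-\lambda_i'))$ for $i\le n$, and $\theta_i=0$ otherwise. With $S_n=\sum_{i\le n}w_i\lambda_i$, the Bayes risk is $(1-\gamma)S_n$. The mean of $R[\lambda,\theta]$ is at most $S_n+\sum_{i>n}w_i\lambda_i^2$. Let $n\to\infty$ and then $\gamma\to0$.

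This settles the case $\kappa\le1+\delta$. Otherwise let $1+\delta\le t<\kappa$. By (3) there are $\lambda$ and $\theta$ such that

$$K(\theta)\le L(\lambda),\qquad\|\theta\|^2>tR[\lambda,\theta]. \tag{18}$$

Then $tV(\lambda)<u(a^t(\lambda),L(\lambda))$. By (8) and (10), $t\le C\{\rho\sqrt{L(\lambda)}+\rho^2L(\lambda)\}$. Since $t\ge1$, this yields

$$L(\lambda)\ge ct/\rho^2 . \tag{19}$$

Suppose that $t\ge C(\delta)\rho^2$, with $C(\delta)$ so large that $L(\lambda)\ge A(\delta/5)$. An estimator whose risk ratio is at most $t$ satisfies

$$\mathbf E_0\|\hat\theta\|^2\le tv=tV(\lambda)e^{-L(\lambda)}\le e^{-L(\lambda)}\|\theta\|^2 .$$

Apply Lemma 2 with $\delta/5$ and $b_i=(1-\lambda_i)^2$. It gives $\theta'$ with $R[\lambda,\theta']\le R[\lambda,\theta]$ and

$$\mathbf E_{\theta'}\|\hat\theta-\theta'\|^2\ge(1-\delta)\|\theta\|^2\ge(1-\delta)t\,R[\lambda,\theta'] .$$

So every estimator has ratio at least $(1-\delta)t$. In all cases, then, $\mathcal C(\Lambda)\ge(1-\delta)t-C(\delta)\rho^2$. Let $t\uparrow\kappa$. □

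PROOF OF THEOREM 2. Apply Lemma 3 with index set $\Lambda$ and

$$a^{\lambda1}=a^{\lambda2}=a^t(\lambda),\qquad p_{\lambda1}=p_{\lambda2}=tV(\lambda),\qquad s_\lambda=tV(\lambda)/2,\qquad s_*=tv/2 .$$

Then $\hat G_\lambda=U_t[\lambda,X]$, and

$$G_\lambda=\sum_i\min\{1,t(1-\lambda_i)^2\}\theta_i^2+tV(\lambda)$$

lies between $R[\lambda,\theta]$ and $tR[\lambda,\theta]$. This gives (a). Since $a^t\le a^\kappa$, (4) gives

$$u(a^t(\lambda),L(\lambda))\le\kappa V(\lambda)\le tV(\lambda)/(1+2\delta).$$

Condition (b) follows, because $(1+\delta)/(1+2\delta)+\delta/2\le1$. By (10), (c) holds with $\mu=C\rho^2/t$. Finally $M=N$, and $\mu\log 2N\le c_0(\delta)$ by the condition on $t$. □

PROOF OF COROLLARIES 1 AND 2. Let $\delta\le1/2$. Split each range $[2^nv,2^{n+1}v]$, $n\ge0$, into $\lceil1/\delta\rceil$ closed intervals whose endpoints have ratio at most $1+\delta$. For each of the $N$ chains covering this range and each interval, take the largest filter of the chain with variance in the interval, if there is one.

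These filters form a family $\Lambda'\subset\Lambda$ that satisfies Assumption 1 with $N'=3N\lceil1/\delta\rceil$. For every $\lambda\in\Lambda$ there is $\lambda'\in\Lambda'$ with $\lambda'\ge\lambda$ and $V(\lambda')\le(1+\delta)V(\lambda)$. Hence $R[\lambda',\theta]\le(1+\delta)R[\lambda,\theta]$ for all $\theta$. Passing to $\Lambda'$ increases neither $\kappa$ nor $\rho$. By Theorem 2, the minimizer of $U_t$ over $\Lambda'$ has risk ratio at most

$$(1+\delta)(1+3\delta)t,\qquad t=\max\{(1+2\delta)\kappa,\ C(\delta)\rho^2\log 2N'\}.$$

After renaming $\delta$, this and Theorem 1 prove Corollary 1. Part (ii) uses $\rho\le1\le\kappa$ and $\mathcal C(\Lambda)\ge1$.

In Corollary 2, (i) implies (ii) by Theorem 1, and (iii) implies (i). To obtain (iii) from (ii), let $\delta\to0$ so slowly that $C(\delta)\rho^2\log 2N'\le1$. □

PROOF OF THEOREM 3. For (i), take any $\delta$ such that $(1+\delta)\limsup\iota+\delta<1$, $\delta\le1/2$. Apply Lemma 3 with $a^{\lambda e}=2\lambda-\lambda^2$, $p_{\lambda e}=s_\lambda=V(\lambda)$, $s_*=v$ and $\mu=4\bar\rho^2$. Here $G_\lambda=R[\lambda,\theta]$ and $\hat G_\lambda=U_1[\lambda,X]$. Since $\delta$ can be arbitrarily small, (2) follows.

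For (ii), fix $t\in(1,2]$ with $t<\liminf\kappa$. Constants may now depend on $t$. Put $b=(t-1)/(4t)$. Fix $\delta\le1/5$ so small that

$$\{t(1-2\delta)\}^{-1}\le1-2b,\qquad\delta^2<(1-2\delta)b^2/8 .$$

Take $\lambda$ and $\theta$ as in (18). By (19), $L(\lambda)\ge c/\rho^2\to\infty$. It suffices to show that $\mathbf E_0\|\lambda^*X\|^2>ve^{\delta L(\lambda)/2}$ for small $\varepsilon$.

If this fails along a sequence, Lemma 2 with the weights $(1-\lambda_i)^2$ gives $\theta'$ such that, with $E=\|\theta'\|^2$,

$$R[\lambda,\theta']\le(1-2b)E,\qquad\mathbf P_{\theta'}\{\|\lambda^*X\|^2\ge b^2E/8\}\le\delta . \tag{20}$$

We show that the last probability tends to 1.

Consider first a filter $\nu\in\Lambda$ with $V(\nu)>E$. By concavity of the logarithm, for $s>0$,

$$\mathbf E_{\theta'}e^{-s\|\nu X\|^2}\le\prod_i(1+2sw_i\nu_i^2)^{-1/2}\le\{1+2s\rho^2V(\nu)\}^{-1/(2\rho^2)}.$$

Taking $2s\rho^2V(\nu)=1/x$ gives $\mathbf P_{\theta'}\{\|\nu X\|^2\le xV(\nu)\}\le(ex)^{1/(2\rho^2)}$. Put $x=b^2E/(8V(\nu))$ and sum over dyadic ranges of $V(\nu)$. With probability tending to 1, all these filters satisfy $\|\nu X\|^2\ge b^2E/8$.

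Now let $V(\nu)\le E$ and $\gamma=b^2/8$. By (9) and the Gaussian tail bound, each of the variables

$$U_1[\nu,X]-R[\nu,\theta']+E,\qquad\|\nu X\|^2-\|\nu\theta'\|^2-V(\nu)$$

exceeds $\gamma E$ in absolute value with probability at most $C\exp\{-cE/(\bar\rho^2V(\nu))\}$. The sum of these probabilities is at most $CNe^{-c/\bar\rho^2}$, which tends to 0. The filter $\lambda$ is among those considered. Outside the exceptional events, $V(\lambda^*)\le E$ therefore implies

$$-2\|\lambda^*\theta'\|\sqrt E\le R[\lambda^*,\theta']-E\le R[\lambda,\theta']-E+2\gamma E\le-bE .$$

Then $\|\lambda^*X\|^2\ge b^2E/4-\gamma E=b^2E/8$. This contradicts (20). □

**6. Application to sharp adaptive estimation.** Efromovich and Pinsker (1984) showed, for direct observations, that one estimator can attain the bound of Pinsker (1980) on many ellipsoids at once. CGPT proved this for an anisotropic inverse problem with power growth. Our lemmas tell when it is possible for an arbitrary spectrum. The ellipsoids need not be nested.

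Let $\Theta_j=\{\theta\in\ell_2:\sum_ib_{ji}\theta_i^2\le1\}$, $b_{ji}\ge0$, be a finite or countable collection. For each $j$ take a filter $\lambda^j$ with $V(\lambda^j)>0$, and a target risk $r_j\ge\sup_{\Theta_j}R[\lambda^j,\theta]$. Suppose that $r_*=\inf_jr_j>0$, and put

$$\mu_0=\sup_{i,j}\frac{w_i(\lambda_i^j)^2}{r_j},\qquad D_j=\sup\{\|\theta\|^2:\ \theta\in\Theta_j,\ K(\theta)\le\log(r_j/r_*)\}.$$

The main case is that of Pinsker's filters, with $r_j$ the linear minimax risk.

**THEOREM 4.** *Assume that each interval $[s,2s]$ contains $r_j$ for at most $N$ indices, and that $\mu_0\log 2N\to0$. Then there is an estimator with*

$$\sup_{\theta\in\Theta_j}\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))\,r_j\qquad\text{uniformly in }j$$

*if and only if $\limsup_{\varepsilon\to0}\sup_jD_j/r_j\le1$.*

PROOF. Fix $\delta\le1/2$. Put $a^{j1}=a^{1+\delta}(\lambda^j)$ and $p_{j1}=V(\lambda^j)$. Then

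$$R[\lambda^j,\theta]\le B_{j1}+p_{j1}\le(1+\delta)R[\lambda^j,\theta].$$

By (8) and (10), $u(a^{j1},x)\le\delta r_j$ for $x=c/\mu_0$. Since $\|\theta\|^2=B_{j1}+\sum_ia_i^{j1}\theta_i^2$, we obtain

$$\|\theta\|^2\le(1+2\delta)r_j\qquad\text{if }\theta\in\Theta_j\text{ and }K(\theta)\le x. \tag{21}$$

*Necessity.* Suppose that, along a sequence of values of $\varepsilon$, some $\theta\in\Theta_j$ has $\|\theta\|^2>(1+2\delta)r_j$ and $K(\theta)\le L=\log(r_j/r_*)$. By (21), $L>x\to\infty$. An estimator as in the theorem satisfies $\mathbf E_0\|\hat\theta\|^2\le2r_*\le2e^{-L}\|\theta\|^2$. Lemma 2, applied with $\delta/10$, gives a point of $\Theta_j$ where its risk is at least $(1-\delta/2)(1+2\delta)r_j\ge(1+\delta)r_j$. This is a contradiction.

*Sufficiency.* Put $L_j=\max\{x,\log(r_j/r_*)\}$. For small $\varepsilon$, the hypothesis and (21) give $\|\theta\|^2\le(1+2\delta)r_j$ on $\Theta_j\cap\{K\le L_j\}$. The finitely supported sequences $(\theta_i^2)$ with $K(\theta)\le L_j$ form a convex set. It contains $0$, where the ellipsoid constraint is strict. By Lagrange duality there is $z_j\ge0$ such that, on this set,

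$$\|\theta\|^2-z_j\Big(\sum_ib_{ji}\theta_i^2-1\Big)\le(1+2\delta)r_j .$$

With $a_i^{j2}=(1-z_jb_{ji})_+$, this means that

$$z_j+u(a^{j2},L_j)\le(1+2\delta)r_j .$$

The lower bounds in (8), applied to finite sections, give $\|a^{j2}w\|_\infty\le r_j/x$ and $\|a^{j2}w\|^2\le r_j^2/x$. Set $p_{j2}=(1+\delta)u(a^{j2},L_j)+\delta r_j$. Lemma 3 applies with $s_j=r_j$, $s_*=r_*$ and $\mu=C\mu_0$. On $\Theta_j$ we have $B_{j2}\le z_j$, and hence $G_j\le(1+5\delta)r_j$. Let $\delta\to0$ slowly. □

Return to Example 2. Let $\theta_{(l)}$ be the vector of coefficients of degree $l$, and consider the classes of analytic functions

$$\Theta(b)=\Big\{\theta:\ \sum_lb^l\|\theta_{(l)}\|^2\le1\Big\},$$

where $b$ ranges over a fixed finite subset of $(1,\infty)$. Let $P(b)$ be the linear minimax risk on $\Theta(b)$. In one dimension, adaptation to such classes costs a power of $\log(1/\varepsilon)$ [Tsybakov (2000)]. In higher dimensions the answer changes.

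**PROPOSITION 4.** *If $d\ge3$, one estimator has maximal risk at most $(1+o(1))P(b)$ on every $\Theta(b)$. If $d=2$, one estimator attains $O(P(b))$ on every $\Theta(b)$, but the factor $1+o(1)$ is not always attainable.*

PROOF. Constants here depend on $d$, $q$ and the set of values of $b$. Cut-off at degree $n$ gives $P(b)\le b^{-n-1}+V_n$. A signal spread evenly over degree $n$ gives $P(b)\ge\frac12\min(b^{-n},\nu_n\varepsilon^2q^n)$. Hence

$$P(b)\asymp b^{-n}\asymp\varepsilon^2q^nn^{d-1}\qquad\text{for some }n=n(b)\asymp\log(1/\varepsilon).$$

Pinsker's filter is constant on each degree. So a coordinate of degree $l$ contributes at most $\min(\varepsilon^2q^l,P(b)/\nu_l)$ to its variance. Treating $l\le n/2$ and $l>n/2$ separately, we get $\mu_0\to0$ for $d\ge2$.

Also, $\log(r_j/r_*)=O(n)$. Splitting $\theta$ at degree $n+k$, for fixed $k\ge0$, and using (8), we find

$$D_j\le b^{-n-k}+C_k\,\varepsilon^2q^nn^{d/2}.$$

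Thus $D_j/P(b)\to0$ for $d\ge3$, and $D_j=O(P(b))$ for $d=2$. Multiplying all targets by a common constant leaves $D_j$ unchanged, so Theorem 4 gives both positive assertions.

For the last assertion take $d=2$, $q=100$ and $b\in\{4,100\}$. Let $\varepsilon$ run through the values defined by $n\varepsilon^2q^n=4^{-n}/3$. For large $n$, the bounds above give $c4^{-n}\le P(4)\le0.93\cdot4^{-n}$ and $P(100)\le C20^{-n}$. So $\log\{P(4)/P(100)\}\ge n\log5-C$. A signal with a single coefficient, of degree $n$ and size $2^{-n}$, belongs to $\Theta(4)$ and has $K\le3n/2$. Since $3/2<\log5$, we get $D_j\ge4^{-n}>1.07P(4)$ for this class, and Theorem 4 applies. □

## APPENDIX

PROOF OF PROPOSITIONS 2 AND 3. Let $\bar w_n$ be the largest variance retained by the $n$th projection. By (7),

$$\frac{u_n}{V_n}=\inf_{0<y<1}\frac2y\Big\{\frac{L_n}{m_n}+\Phi_n(y)\Big\},\qquad\Phi_n(y)=\frac1{m_n}\sum_{i\text{ retained}}\varphi(yw_i/\bar w_n). \tag{22}$$

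Suppose that $L_n/m_n$ has a positive limit and that $\Phi_n$ converges pointwise to a continuous function. Then the infimum in (22) converges to the infimum of the limit. Indeed, the $\Phi_n$ are nonnegative and increasing, so they converge uniformly on compact subsets of $(0,1)$. Small values of $y$ are excluded by the first term. For $y>y_1$, the expression is at least $y_1$ times its value at $y_1$.

In Proposition 2, $m_n\sim n^{1-r}/(2\beta r)$, so $\rho\to0$. Uniformly in $n\ge n_0$ we have $L_n\le(1+o(1))2\beta n^r$, with asymptotic equality at $n=n_1$. For $r\ne1/2$ the claims follow from (6) and Corollary 1. For $r=1/2$ we have $L_{n_1}/m_{n_1}\to2\beta^2$. Moreover $w_{n-k}/w_n\le\exp(-\beta k/\sqrt n)$, with asymptotic equality for $k=O(\sqrt n)$. By dominated convergence,

$$\Phi_n(y)\to\int_0^\infty\varphi(ye^{-x})\,dx=\tfrac12\{\mathrm{Li}_2(y)-y\}.$$

Now apply (22) and Corollary 1.

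In Proposition 3, $V_{n+1}/V_n\to q$, so Assumption 1 holds with bounded $N$. Further, $m_n\sim\nu_n/(1-q^{-1})$ and $L_n\le(1+o(1))n\log q$, with asymptotic equality at $n_1$. For $d=1$ we have $\nu_n=2$, and (i) follows from (6) and Corollary 1. For $d\ge3$, (6) gives $\iota\to0$, and Theorem 3 gives (ii). For $d=2$, (22) gives

$$\iota\to(1-q^{-1})\inf_{0<y<1}\frac1y\Big\{\log q+2\sum_{k\ge0}\varphi(yq^{-k})\Big\},$$

which equals $\iota(q)$ by (7).

It remains to locate the threshold. In the definition of $\iota(q)$ we may take $\tau_k$ nonincreasing. As $q$ grows, the geometric weights become stochastically smaller, so the objective does not decrease. The constraint is also strictly relaxed. Hence $\iota(q)$ is strictly increasing. By (8) it tends to $0$ as $q\downarrow1$ and to $\infty$ as $q\to\infty$. Put $q_*=\sup\{q:\iota(q)<1\}$, and apply Corollary 1 and Theorem 3. □
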